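# THE MAXIMAL HAUSDORFF DIMENSION OF ROBUST EFFICIENT FRONTS IN VECTOR OPTIMIZATION WITH VARIABLE ORDERING STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the set of local robust efficient values of a closed-graph map $F:\mathbb R^n\rightrightarrows\mathbb R^m$, $m\ge3$, can be when the ordering cones may have empty interior. Suppose that the cones are linearly spanned by selections of class $C^{m-2,\alpha}$, $0\le\alpha\le1$, and that there is no nonempty open set of decisions on which they all lie in one hyperplane. Then the largest possible Hausdorff dimension is exactly $m-\alpha$. For $\alpha=1$ robustness thus restores the classical bound $m-1$, even if every cone is a half-line, whereas the nondominated values may then have dimension $m$. The proof rests on a restricted projection theorem for rough curves. For $C^{m-1}$ curves of directions with nonvanishing Wronskian, it also shows that any uniformly perfect set of scenarios suffices for the bound $m-1$.

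**Keywords:** vector optimization · variable ordering structure · robust efficiency · Hausdorff dimension · restricted projections

**Mathematics Subject Classification (2020):** 90C29 · 49J53 · 28A78 · 42B10

## 1 Introduction

If $\mathbb R^m$ is ordered by a cone with nonempty interior, the efficient points of any set lie on a Lipschitz hypersurface. An efficient front therefore has dimension at most $m-1$, however irregular the objective is. Measure estimates for such fronts are studied in [3, 6], and a Baire category result of Sard type is given in [2]. When the cone has empty interior the bound fails, and a compact front can have dimension $m$.

For variable ordering structures we refer to [5]. We use the model of [4], in which the cone $K(x)$ depends on the decision $x$. In this model Florea [10] introduced robust efficient points, which remain efficient for the cones of all nearby scenarios, and derived coderivative conditions for them. The harder case in [10] is the one without interiority assumptions. This raises the question of how selective robustness is in that case. Can the variation of thin cones do the work of an interior?

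We answer this in terms of dimension. Let $m\ge3$ and let the objective have closed graph. If the cones stay in a hyperplane on some open set, the robust front can have dimension $m$. Otherwise the answer depends on smoothness: for orderings of class $C^{m-2,\alpha}$, $0\le\alpha\le1$, the maximal dimension is
$$m-\alpha$$
(Theorems 5.1 and 5.3). So $m-2$ continuous derivatives guarantee nothing, $m-1$ derivatives give the classical bound, and the transition is linear. The cones need neither an interior point nor a common direction, and their union may be only a two-dimensional surface.

The geometric core is Theorem 4.5. Given a nonflat $C^{m-2,\alpha}$ curve $\gamma$ whose derivatives of orders $0,\dots,m-2$ are independent, every Borel set of dimension greater than $m-\alpha$ has a projection along some $\gamma(\theta)$ which is noninjective and has positive measure. The closest earlier work concerns the restricted projection problem of Fässler and Orponen [9]. For sufficiently smooth curves with $\det(\gamma,\gamma',\dots,\gamma^{(m-1)})\neq0$ and Lebesgue almost every parameter, it was solved by decoupling in [11, 12]. Related sharp $L^p$ estimates are due to Ko, Lee and Oh [16], and the $C^\infty$ case of our upper bound can be deduced from such estimates.

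Those results do not apply to our curves, for which the determinant need not exist and Lebesgue measure may be the wrong measure on the scenarios. Our method also gives more in the smooth nondegenerate case: the parameter can be found in any prescribed uniformly perfect set, however small its dimension. For planar Borel sets of dimension greater than one, this says that the exceptional directions in Marstrand's theorem contain no uniformly perfect set, although they can have positive dimension [8, 14].

We do not use decoupling theorems. We expand an even moment and count frequencies, as in the Córdoba–Fefferman argument (see [13]), and we localize once and then iterate over scales, following Pramanik and Seeger [19]. The additional idea is to let the moment grow with the ratio of consecutive scales. The counting then reduces to a weak anticoncentration property, which a suitably built measure has even on a rough curve.

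Section 2 contains the definitions and Section 3 the analytic tools. The projection theorem is proved in Section 4. Section 5 gives the dimension bound and its optimality.

## 2 Robust efficient values

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, $m\ge2$, with their Euclidean norms. Hyperplanes are linear subspaces, and $\dim$ is the Hausdorff dimension. A map is of class $C^{l,\alpha}$ if it is $C^l$ with locally $\alpha$-Hölder derivatives of order $l$, and $C^{l,0}:=C^l$.

We consider $F,K:X\rightrightarrows Y$, where each $K(x)$ is a closed convex pointed cone different from $\{0\}$. We write $F(U):=\bigcup_{x\in U}F(x)$, and similarly $K(U)$.

**Definition 2.1** ([10, Definition 2.4]) *A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is a local robust efficient point if $\bar x$ has a neighborhood $U$ such that*
$$(F(x)-\bar y)\cap(-K(z))\subset\{0\}\quad\text{for all }x,z\in U.$$
*If this is required only for $z=x$, the point is locally nondominated [4]. The sets of the corresponding values $\bar y$ are denoted by $\operatorname{Rob}(F,K)$ and $\operatorname{Nd}(F,K)$.*

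**Definition 2.2** *(i) $K$ is of class $C^{l,\alpha}$ if, for every $x$, the linear hull of $K(x)$ is spanned by vectors $v(x)$, where $v$ is a $C^{l,\alpha}$ selection of $K$ defined near $x$.*

*(ii) $K$ is spanning if $K(U)$ lies in no hyperplane whenever $U$ is nonempty and open.*

**Example 2.3** The map $K(x)=\mathbb R_+(1,x,\dots,x^{m-1})$, $x\in\mathbb R$, is smooth and spanning. Distinct cones meet only at $0$, and their union is two-dimensional.

**Definition 2.4** *Let $0<\alpha\le1$. An $\alpha$-curve is a map $\gamma:[0,1]\to Y$ of class $C^{m-2,\alpha}$ whose image lies in no hyperplane and for which $\gamma,\gamma',\dots,\gamma^{(m-2)}$ are everywhere linearly independent.*

**Lemma 2.5** *Let $K$ be spanning and of class $C^{m-2,\alpha}$, $0<\alpha\le1$. For every nonempty open $U$ there is an $\alpha$-curve with values in $K(U)$.*

**Proof.** Near a point of $U$ where the dimension $d$ of $K(x)$ is maximal, there are $C^{m-2,\alpha}$ selections $v_1,\dots,v_d$ which form a basis of the linear hull of $K(x)$ for all $x$ in an open set $U'\subset U$. On $W=U'\times(0,\infty)^d$ put $v(x,\lambda)=\sum\lambda_iv_i(x)\in K(U)$. Since $K$ is spanning, $v$ maps no nonempty open set into a hyperplane.

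Consider the Baire space of $C^{m-1}$ curves $c:[0,1]\to W$. For a nondegenerate interval $J$, the curves such that $v(c(J))$ spans $Y$ form an open set. This set is dense. Indeed, take distinct $t_1,\dots,t_m\in J$, choose successively $w_i$ close to $c(t_i)$ with the $v(w_i)$ independent, and correct $c$ by an interpolation polynomial. Using all rational intervals, we find $c$ such that no subarc of $\gamma=v\circ c$ lies in a hyperplane.

Let $j\le m-2$ be maximal such that $\gamma,\dots,\gamma^{(j)}$ are independent at some point $\theta_0$. If $j<m-2$, then near $\theta_0$ the curve solves a scalar linear differential equation of order $j+1$ with continuous coefficients. For $\xi\ne0$ orthogonal to $\gamma(\theta_0),\dots,\gamma^{(j)}(\theta_0)$, uniqueness gives $\langle\xi,\gamma\rangle=0$ near $\theta_0$, a contradiction. Hence $j=m-2$, and a short subarc, reparametrized, is an $\alpha$-curve. □

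## 3 Tools of harmonic analysis

We use two classical facts. By Frostman's lemma [18], a Borel set $E$ with $\dim E>d>0$ contains the compact support of a probability measure $\mu$ with $\mu(B(y,s))\le Cs^d$ for all $y,s$. Conversely, the existence of such a measure implies $\dim E\ge d$. By Esseen's inequality [7], [20, Lemma 7.17], a random vector $S$ in $\mathbb R^j$ satisfies
$$\mathbb P(\|S\|\le\varrho)\le C_j\,\varrho^j\int_{\|v\|\le1/\varrho}\big|\mathbb E\,e^{i\langle v,S\rangle}\big|\,dv. \tag{3.1}$$

Let $\gamma:[0,1]\to Y\setminus\{0\}$ be continuous, and let $\pi_\theta$ be the orthogonal projection onto $\gamma(\theta)^\perp$. The spectrum of a function is the support of its Fourier transform.

**Definition 3.1** *Let $0<\beta\le1$. A probability measure $\sigma$ on $[0,1]$ is $\beta$-smoothing if there are $p\in[2,\infty)$ and $C$ such that*
$$\Big\|\int g_\theta\,d\sigma(\theta)\Big\|_p\le CR^{-\beta/p}\sup_\theta\|g_\theta\|_p$$
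*for every $R\ge2$ and every jointly measurable family $(g_\theta)$, bounded in $L^1(Y)\cap L^\infty(Y)$, with the spectrum of $g_\theta$ contained in*
$$\{\xi\mid R/4\le\|\xi\|\le4R,\ |\langle\xi,\gamma(\theta)\rangle|\le1\}.$$

**Proposition 3.2** *Let $\sigma$ be $\beta$-smoothing and let $E$ be a Borel set with $\dim E>m-\beta$. For $\sigma$-almost every $\theta$, the set $\pi_\theta(E)$ has positive $(m-1)$-dimensional measure and $\pi_\theta$ is not injective on $E$.*

**Proof.** Take a Frostman measure $\mu$ on $E$ with exponent $d>m-\beta$. Let $\phi$ be a real even Schwartz function with $\hat\phi=1$ on $B(0,1)$ and spectrum in $B(0,2)$. Put $\phi_R=R^m\phi(R\,\cdot)$ and $\psi_R=\phi_R-\phi_{R/2}$ for $R=2,4,\dots$. Choose a real Schwartz function $\chi$ with $\chi\ge1$ on $\operatorname{supp}\mu$ and with spectrum in a sufficiently small ball around $0$.

For a real Borel function $f$ with $|f|\le1$, let $a_R(\theta)$ be the total variation of the image of $(f\mu)*\psi_R$ under $\pi_\theta$. Let $h_\theta(y)$ be the sign of the integral of $(f\mu)*\psi_R$ over the line $y+\mathbb R\gamma(\theta)$. Then
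$$a_R(\theta)=\int(h_\theta*\psi_R)\,f\,d\mu .$$
Since $h_\theta$ is constant in the direction $\gamma(\theta)$, the functions $g_\theta=\chi\cdot(h_\theta*\psi_R)$ are as in Definition 3.1, and $|g_\theta|\le C|\chi|$. Their average $G$ equals $G*\phi_{4R}$, and $\mu*|\phi_{4R}|\le CR^{m-d}$. Hence
$$\int a_R\,d\sigma\le\|G\|_{L^p(\mu)}\le CR^{(m-d)/p}\|G\|_p\le CR^{-c}, \tag{3.2}$$
where $C$ and $c=(d+\beta-m)/p>0$ do not depend on $f$.

For $f=1$ we get $\sum_Ra_R(\theta)<\infty$ almost everywhere. For such $\theta$ the image of $\mu$ is absolutely continuous, which proves the first assertion.

Now fix a dyadic $R_0$. As $\mu$ has no atoms, each cube of a grid can be split into two Borel parts of equal mass. Let $f$ be $1$ on one part and $-1$ on the other. If the grid is fine enough, then $\|(f\mu)*\phi_{R_0}\|_1\le1/2$. Whenever $\pi_\theta$ is injective on $E$, the image of $f\mu$ has total variation $1$, and so $\sum_{R>R_0}a_R(\theta)\ge1/2$. By (3.2), these $\theta$ lie in a set of measure $O(R_0^{-c})$. Let $R_0\to\infty$. □

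Next we describe the frequencies attached to a short arc. Put $k=m-1$. Until the end of Lemma 4.4, $\gamma$ is of class $C^{k-1,\alpha}$, $0<\alpha\le1$, and its first $k$ components have nonvanishing Wronskian. Let $\nu(\theta)$ be the vector with last coordinate $1$ which is orthogonal to $\gamma(\theta),\dots,\gamma^{(k-1)}(\theta)$. We assume that $\nu$ is not constant.

The map $\nu$ is $\alpha$-Hölder, with some constant $H$. For a compact interval $I$ put
$$\omega(I):=H^{-1}\operatorname{diam}\nu(I)\le|I|^\alpha .$$
This quantity is subadditive over adjacent intervals. For $\xi\in Y$ define
$$b_i(\theta,\xi):=\langle\xi,\gamma^{(i)}(\theta)\rangle/i!\quad(0\le i<k),\qquad b_k(\theta,\xi):=\xi_m .$$
Then $\max_i|b_i|\asymp\|\xi\|$, where $\asymp$ denotes equality up to constant factors.

Let $\mathcal P_j$ be the $j$-dimensional space of real polynomials in $t$ of degree less than $j$, with the Euclidean product of coefficients. Fix $I=[a,a+r]$ with $\omega(I)>0$, and write $\tau=(\theta-a)/r$. We set
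$$L_I\xi:=\sum_{i<k}b_i(a,\xi)\,r^it^i\in\mathcal P_k,$$
$$s_j:=r^j,\quad Z_j(\theta):=(t-\tau)^j\quad(0\le j<k),\qquad s_k:=r^{k-1}\omega(I),\quad Z_k(\theta):=L_I\nu(\theta)/s_k .$$
Thus $s_j$ and $Z_j$ depend on $I$, and $Z_k(a)=0$.

**Lemma 3.3** *The following hold with constants independent of $I$.*

*(i) For $\theta\in I$ and $b_i=b_i(\theta,\xi)$,*
$$L_I\xi=\sum_{i=0}^kb_is_iZ_i(\theta)+O\big(r^\alpha\max_{i<k}|b_i|s_i\big).$$

*(ii) Let $\theta,\theta',\theta''$ lie in an interval $J\subset I$ of length $\ell r$. Then*
$$Z_j(\theta)-Z_j(\theta')=j(\tau'-\tau)Z_{j-1}(\theta'')+O(\ell^2)\qquad(1\le j<k),$$
$$Z_k(\theta)-Z_k(\theta')=A\,Z_{k-1}(\theta'')+O\big((\ell+r^\alpha)\,\omega(J)/\omega(I)\big),$$
*where $|A|\asymp\|\nu(\theta)-\nu(\theta')\|/\omega(I)$. In particular, $Z_k$ varies by $O(\omega(J)/\omega(I))$ on $J$, and all $Z_j$ are bounded.*

*(iii) Let $1\le j\le k$, let $v\in\mathcal P_j$ be a unit vector and let $0<\varepsilon<1$. Then $|\langle v,Z_{j-1}(\theta)\rangle|\ge c\varepsilon^k$ for all $\theta\in I$ outside at most $k$ intervals of length $\varepsilon r$.*

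**Proof.** (i) The vector $\zeta=\xi-b_k\nu(\theta)$ has last coordinate $0$ and the same $b_0,\dots,b_{k-1}$ as $\xi$. So $\|\zeta\|\le C\max_{i<k}|b_i|$. Compare $\langle\zeta,\gamma\rangle$ with its Taylor polynomial of degree $k-1$ at $\theta$. Their derivatives of order $i$ at $a$ differ by $O(\|\zeta\|r^{k-1-i+\alpha})$. Thus
$$L_I\zeta=\sum_{i<k}b_ir^i(t-\tau)^i+O(\|\zeta\|r^{k-1+\alpha}),$$
which gives (i).

(ii) The first formula is elementary. For the second, let $P=\langle\nu(\theta),\gamma(\cdot)\rangle$ and $\zeta=\nu(\theta)-\nu(\theta')$. The derivatives of $P$ of order less than $k$ vanish at $\theta$, and for $u\in J$
$$P^{(k-1)}(u)=\langle\nu(\theta)-\nu(u),\gamma^{(k-1)}(u)\rangle=O(\omega(J)).$$
Hence $b_i:=b_i(\theta',\zeta)=P^{(i)}(\theta')/i!=O(|J|^{k-1-i}\omega(J))$ for $i<k$, while $b_k=0$. In particular, $b_{k-1}=\pm\max_i|b_i|+O(|J|\omega(J))$. Apply (i) to $\zeta$ at $\theta'$, divide by $s_k$, and use $Z_{k-1}(\theta')=Z_{k-1}(\theta'')+O(\ell)$. This gives the formula with $A=\pm\max_i|b_i|/\omega(I)$.

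(iii) As a function of $\tau$, the expression $\langle v,Z_{j-1}\rangle$ is a polynomial $a_0\prod_l(\tau-z_l)$ of degree less than $k$ and norm at least $1$. So $|a_0|\prod_l(1+|z_l|)\ge1$. If $\tau\in[0,1]$ and $|\tau-\operatorname{Re}z_l|\ge\varepsilon/2$, then $|\tau-z_l|\ge c\varepsilon(1+|z_l|)$. □

## 4 Projections along trees of scenarios

Fix $0<\eta<\min\{\alpha,1/3\}$ and put $\varphi(I):=\omega(I)|I|^{-\eta}$. From $\omega(I)\le|I|^\alpha\le1$ we get
$$\varphi(I)\le|I|^{\alpha-\eta},\qquad\varphi(I)\le\omega(I)^{1-\eta/\alpha}\le\omega(I)^{\alpha-\eta}. \tag{4.1}$$
Let $N$ be a large integer and let
$$p:=2\lceil(\log N)^{k+2}\rceil .$$
The constants $C$, $c$ and those in $O(\cdot)$ depend neither on $N$ nor on the interval considered. Constants $C_N$, $c_N$ may depend on $N$ and on the tree, but not on $R$.

**Definition 4.1** *A scenario tree consists of intervals with $\omega>0$, called nodes, descending from a root $I_0$ with $|I_0|^\alpha\le1/N$. Each node $I$ has finitely many children $J\subset I$, with midpoints $\theta_J$ and probability weights $w_J$, and a number $\kappa=\kappa_I\in[1/N,N^{-\eta}]$, such that:*

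*(T1) every child satisfies $|J|\le|I|/N$, $\ \omega(J)\le\kappa\,\omega(I)\log N$ and $\varphi(J)\ge N^{-2}\varphi(I)$;*

*(T2) the children with $\varphi(J)\ge\kappa\varphi(I)$ have total weight at least $1-2/\log N$;*

*(T3) if $J_1,\dots,J_p$ are independent children with law $w$, then*
$$\mathbb P\Big(\Big\|\sum_{l=1}^p(-1)^lZ_j(\theta_{J_l})\Big\|\le p^2\varrho_j\Big)\le\kappa^{j(1-\eta)}\qquad(1\le j\le k),$$
*where $\varrho_j=1/N$ for $j<k$ and $\varrho_k=\kappa$.*

Start at a node $I$ and pass repeatedly to a random child. The intervals shrink to a point, whose law we denote by $\sigma_I$. This measure is carried by $I$, and $\sigma_I=\sum_Jw_J\sigma_J$.

**Proposition 4.2** *If $N$ is large, the measure $\sigma_{I_0}$ of a scenario tree is $\beta$-smoothing for every $0<\beta<(\alpha-\eta)(1-3\eta)$.*

**Proof.** *Localization.* Take a smooth partition of unity $(\chi_B)$ of $\mathbb R$, indexed by $B=1$ and by $B=\pm(1+1/N)^l$, $l\ge1$. Here $\chi_1$ is supported in $[-2,2]$. The other $\chi_B$ are dilates of one function and are supported in $\{b\mid|b-B|\le|B|/N\}$.

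Decompose $g_\theta$ by the Fourier multipliers $\prod_{i=1}^k\chi_{B_i}(b_i(\theta,\xi))$. They are Fourier transforms of measures of total variation at most $C_N$. At most $C_N(\log R)^k$ tuples $(B_1,\dots,B_k)$ contribute, and each of them satisfies $\max_i|B_i|\ge cR$. It suffices to treat one tuple. We put $B_0=1$, denote the pieces again by $g_\theta$, normalize so that $\|g_\theta\|_p\le1$, and set $G_I=\int g_\theta\,d\sigma_I$.

*Types of nodes.* A node has type $j\in\{0,\dots,k\}$ if $|B_j|s_j\ge N|B_i|s_i$ for all $i\ne j$. For $i<i'$, the ratio $s_{i'}/s_i$ is at least halved on passing to a child, by (T1). Consequently each branch contains at most $C_N$ nodes without a type, and all sufficiently deep nodes have type $0$. Put
$$\Phi(I):=\max_{0\le i\le k}|B_i|^{\alpha-\eta}\varphi(I)^i .$$
At a node of type $j$ the maximum is attained at some $i\le j$. Indeed, for $i>j$, (4.1) gives
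$$\varphi(I)^{i-j}\le(s_i/s_j)^{\alpha-\eta}\le|B_j/B_i|^{\alpha-\eta}.$$

*One step.* Let $I$ have type $j\ge1$, so that $|B_j|\ge N$. If $\theta$ lies in a child $J$ and $\xi$ in the spectrum of $g_\theta$, Lemma 3.3 and (T1) give
$$\frac{L_I\xi}{B_js_j}=Z_j(\theta)+O(1/N)=Z_j(\theta_J)+O(\varrho_j\log N).$$
For large $N$ the last error is at most $p\varrho_j$.

Expand $\int|\sum_Jw_JG_J|^p$, conjugating the factors with odd index. The term indexed by $(J_1,\dots,J_p)$ vanishes unless $\sum(-1)^l\xi_l=0$ for some $\xi_l$ in the spectra of the $G_{J_l}$. In that case the tuple belongs to the event $\mathcal E$ in (T3). With $q=1/\eta$, two applications of Hölder's inequality give
$$\|G_I\|_p^p\le\mathbb E\Big(\mathbf 1_{\mathcal E}\prod_l\|G_{J_l}\|_p\Big)\le\mathbb P(\mathcal E)^{1-\eta}\Big(\sum_Jw_J\|G_J\|_p^q\Big)^{p/q}.$$
Therefore
$$\|G_I\|_p^q\le\kappa^{j(1-2\eta)q/p}\sum_Jw_J\|G_J\|_p^q. \tag{4.2}$$

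*Iteration.* Let $\vartheta=(1-3\eta)q/p$. For large $N$ we have $2k\vartheta\log N\le1$. Let $u(I)$ be the largest number of nodes without a type on a branch starting at $I$. We prove, from the deep nodes upwards, that
$$\|G_I\|_p^q\le e^{u(I)}\Phi(I)^{-\vartheta}. \tag{4.3}$$

At a node of type $0$ we have $\Phi(I)=1$, and (4.3) is clear. At a node without a type, it follows from $\|G_I\|_p^q\le\sum w_J\|G_J\|_p^q$ and $(\Phi(I)/\Phi(J))^\vartheta\le N^{2k\vartheta}\le e$.

At a node of type $j\ge1$, the ratio $\Phi(I)/\Phi(J)$ is at most $\kappa^{-j}$ for the children in (T2), and at most $N^{2j}$ for the others. Thus
$$\sum_Jw_J\Big(\frac{\Phi(I)}{\Phi(J)}\Big)^\vartheta\le\kappa^{-j\vartheta}\Big(1+\frac{2(N^{2j\vartheta}-1)}{\log N}\Big)\le\kappa^{-j\vartheta}e^{8j\vartheta}.$$
The product of this bound and the factor in (4.2) is at most $(e^8\kappa^\eta)^{jq/p}$. This is at most $1$ for large $N$, since $\kappa\le N^{-\eta}$. So (4.3) holds.

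Finally, $\Phi(I_0)\ge c_NR^{\alpha-\eta}$, whence $\|G_{I_0}\|_p\le C_NR^{-(\alpha-\eta)(1-3\eta)/p}$. Summing over the tuples costs only a power of $\log R$. □

We now construct trees. The sum in (T3) belongs to $\mathcal P_j$, and $\varrho_j\le\kappa$. So, for large $N$, (T3) holds for a given $j$ as soon as
$$\Big|\sum_Jw_Je^{i\langle v,Z_j(\theta_J)\rangle}\Big|\le1-\frac c{\log N}\quad\text{for all }v\in\mathcal P_j\text{ with }C\le\|v\|\le\frac1{p^2\kappa}. \tag{4.4}$$
Indeed, (3.1) then bounds the probability by $C(p^2\kappa)^j+Ce^{-cp/\log N}\le\kappa^{j(1-\eta)}$.

**Lemma 4.3** *A scenario tree exists for every large $N$.*

**Proof.** Call $I$ *balanced* if $\omega(I)>0$ and $\omega(J)/\omega(I)\le(|J|/|I|)^\eta$ for all intervals $J\subset I$. By continuity and (4.1), $\varphi$ attains its maximum among the subintervals of any $Q$ with $\omega(Q)>0$. A maximizer $J_Q$ is balanced, and $\varphi(J_Q)\ge\varphi(Q)$. In particular, there are arbitrarily short balanced intervals, and we take one as the root.

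Divide a balanced $I=[a,a+r]$ into $N$ equal cells $Q$. Put
$$\kappa=\max_Q\omega(Q)/\omega(I)\in[1/N,N^{-\eta}],$$
and let the maximum be attained at $Q_0$. A cell is *active* if $\omega(Q)\ge N^{-2}\omega(I)$. The children of $I$ are the intervals $J_Q$ with $Q$ active. We give them the law
$$w=\Big(1-\frac2{\log N}\Big)\delta_{J_{Q_0}}+\frac{w'+w''}{\log N},$$
where the probability vectors $w'$ and $w''$ are chosen below. Conditions (T1) and (T2) are immediate.

*The case $j<k$ of (T3).* Let $h$ be the component of $\nu$ along a diameter of $\nu(I)$. Let $\lambda$ be the image of the uniform distribution on $h(I)$ under $s\mapsto\min\{\theta\in I\mid h(\theta)=s\}$. Then
$$\lambda(J)\le\omega(J)/\omega(I)\le(|J|/r)^\eta\quad\text{for all intervals }J\subset I. \tag{4.5}$$
The inactive cells have total mass at most $1/N$. Let $w'$ be proportional to $\lambda(Q)$ on the active cells. Its atoms are at most $2\kappa$. By (4.5), there is $c_1>0$ such that the values of $\tau$ at the midpoints of $j$ independent $w'$-samples are $c_1$-separated with probability at least $1/2$.

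We draw each $J_l$ by first choosing a component of the mixture $w$. From the even indices $l$ form $\lfloor p/(2j)\rfloor$ disjoint blocks of size $j$. A block is *spread* if its samples all come from $w'$ and are $c_1$-separated. The probability that no block is spread is at most
$$\exp\big(-cp(\log N)^{-k}\big)\le e^{-c(\log N)^2}.$$

Fix a block and the samples outside it. The event in (T3) determines the power sums of orders $1,\dots,j$ of the numbers $\tau_l$ of the block, up to $O(p^2/N)$. By Newton's identities it determines the polynomial $\prod_l(t-\tau_l)$ to the same accuracy. Hence two separated tuples compatible with the event agree, after a permutation, up to $O(p^2/N)$. Each sample of a spread block is therefore confined to $O(p^2)$ cells. The probability in (T3) is at most
$$e^{-c(\log N)^2}+Cp\,(p^2\kappa)^j\le\kappa^{j(1-\eta)}.$$

*The case $j=k$.* We first show that $\langle v,Z_k\rangle$ varies by at least $c$ on $I$, for every unit vector $v\in\mathcal P_k$. By Lemma 3.3(iii) and (4.5), the set where $|\langle v,Z_{k-1}\rangle|\ge c_2$ has $\lambda$-mass at least $1/2$, for a suitable $c_2>0$. Cut $I$ into $M$ equal parts. One part $J$ contains a point $\theta''$ of this set and satisfies $\omega(J)/\omega(I)\ge1/(2M)$. For $\theta,\theta'\in J$ realizing $\omega(J)$, Lemma 3.3(ii) gives
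$$|\langle v,Z_k(\theta)-Z_k(\theta')\rangle|\ge\Big(c\,c_2-\frac CM-\frac CN\Big)\frac{\omega(J)}{\omega(I)}.$$
A sufficiently large constant $M$ proves the claim.

Since $Z_k(a)=0$, we can now choose successively $z_l=Z_k(\theta_l)$, $1\le l\le k$, each at distance at least $c/2$ from the span of its predecessors. These vectors form a basis whose matrix has uniformly bounded inverse.

The next step is a quantitative form of the fact that sums of nonflat continua have interior points (cf. [1]). Define continuous curves $\Gamma_l:\mathbb R\to\mathcal P_k$ by
$$\Gamma_l(i+s)=i\,z_l+Z_k\big(a+s(\theta_l-a)\big)\qquad(i\in\mathbb Z,\ 0\le s\le1).$$
Then $\sum_l\Gamma_l(u_l)=\sum_lu_lz_l+O(1)$ on $\mathbb R^k$. By Brouwer's theorem, every $z$ in the unit ball of $\mathcal P_k$ equals $\sum_l\Gamma_l(u_l)$ with $|u_l|\le C$. So $z$ is a sum of $M'$ vectors of the form $\pm Z_k(\theta)$, where $M'$ is a constant and we pad with $Z_k(a)=0$ if necessary. By compactness, the representation can be chosen as a Borel function of $z$.

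Choose $z$ uniformly in the ball, then one of its $M'$ summands uniformly, and let $\lambda'$ be the law of the corresponding $\theta$. For $\|v\|\ge C$,
$$\frac12\le\mathbb E\,|1-e^{i\langle v,z\rangle}|\le M'\int|1-e^{i\langle v,Z_k\rangle}|\,d\lambda' .$$
Since $|1+e^{is}|/2\le1-|1-e^{is}|^2/8$, the measure $\lambda''=(\delta_a+\lambda')/2$ satisfies $|\int e^{i\langle v,Z_k\rangle}d\lambda''|\le1-c$ for these $v$.

Move every $\theta$ to the midpoint of the child in a nearest active cell, and let $w''$ be the image of $\lambda''$. The interval crossed has $\omega\le(1/N+\kappa)\omega(I)$, so $Z_k$ changes by $O(\kappa)$. For $\|v\|\le1/(p^2\kappa)$ the phase changes by $O(p^{-2})$. Hence $w$ satisfies (4.4) with $j=k$. □

A nonempty compact set $\Theta\subset\mathbb R$ is *uniformly perfect* if there is $c_0\in(0,1)$ with the following property: for all $\theta\in\Theta$ and $0<s\le c_0$, some $\theta'\in\Theta$ satisfies $c_0s\le|\theta'-\theta|\le s$. Self-similar Cantor sets of arbitrarily small positive dimension are examples.

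**Lemma 4.4** *Suppose that $\alpha=1$, that $\nu$ is bi-Lipschitz, and that $\Theta$ is uniformly perfect and meets $(0,1)$. For every large $N$ there is a scenario tree with $\sigma_{I_0}(\Theta)=1$.*

**Proof.** Now $\omega(J)\asymp|J|$. All nodes will be centered in $\Theta$, and the root is any sufficiently short interval of this kind in $[0,1]$. Put $\varsigma=c_0/10$.

Let a node $I$ have center $\theta_0$ and length $r$. We define a random walk in $\Theta$. At step $l=1,\dots,N$, with equal probabilities, either $\theta_l=\theta_{l-1}$, or $\theta_l$ is a preassigned point of $\Theta$ whose distance from $\theta_{l-1}$ lies in $[c_0r\varsigma^l,r\varsigma^l]$. The children are the intervals of length $r/N$ centered at the endpoints $\theta_N$, with weights $2^{-N}$. Take $\kappa=1/N$. Conditions (T1) and (T2) hold because $\omega(J)/\omega(I)\asymp1/N$ and $\varphi(J)/\varphi(I)\asymp N^{\eta-1}$.

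We verify (4.4) for every $j$. Two walks which first differ at step $l$ end at a distance between $c_0r\varsigma^l/2$ and $2r\varsigma^l$. So an interval shorter than $c_0r\varsigma^l/2$ contains endpoints of total weight at most $2^{-l}$. Let $v\in\mathcal P_j$ with $C\le\|v\|\le N$. By Lemma 3.3(iii), there is $c_1>0$ such that the endpoints $\theta''$ with
$$|\langle v,Z_{j-1}(\theta'')\rangle|\ge c_1\|v\|$$
have total weight at least $1/2$.

Choose $l$ with $\varsigma c_2<\|v\|\varsigma^l\le c_2$, where $c_2$ is a small constant. With probability at least $1/2$, the first $l-1$ steps admit a continuation ending at such a $\theta''$. Fix such a beginning. All its continuations end in an interval of length at most $3r\varsigma^l$, and two independent continuations differ at step $l$ with probability $1/2$. When they do, Lemma 3.3(ii) shows that their phases $\langle v,Z_j(\theta_N)\rangle$ differ by an amount between $c$ and $1$, provided $c_2$ is small and $C$, $N$ are large.

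The squared modulus of the conditional mean of $e^{i\langle v,Z_j(\theta_N)\rangle}$ is the mean cosine of this difference. It is therefore at most $1-c$. Averaging over the beginnings gives (4.4). Since $\Theta$ is closed, it carries $\sigma_{I_0}$. □

**Theorem 4.5** *Let $m\ge2$ and let $E\subset\mathbb R^m$ be a Borel set.*

*(i) If $\gamma$ is an $\alpha$-curve and $\dim E>m-\alpha$, there is $\theta\in[0,1]$ such that $\pi_\theta(E)$ has positive $(m-1)$-dimensional measure and two distinct points of $E$ differ by a multiple of $\gamma(\theta)$.*

*(ii) If $\gamma$ is of class $C^{m-1}$, $\det(\gamma,\dots,\gamma^{(m-1)})$ never vanishes and $\dim E>m-1$, then every uniformly perfect set $\Theta\subset[0,1]$ contains such a $\theta$.*

**Proof.** (i) The hyperplane spanned by $\gamma(\theta),\dots,\gamma^{(k-1)}(\theta)$ is not constant, so it fails to be locally constant at some point. We restrict $\gamma$ to a short interval around this point, reparametrize, and permute the coordinates. The assumptions stated before Lemma 3.3 then hold. Choose $\eta$ so that $\dim E>m-(\alpha-\eta)(1-3\eta)$, and apply Lemma 4.3 and Propositions 4.2 and 3.2.

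(ii) Make the same reduction around a point of $\Theta\cap(0,1)$. Now $\nu$ is $C^1$, and $\langle\nu',\gamma^{(k-1)}\rangle=-\langle\nu,\gamma^{(k)}\rangle\ne0$. Hence $\nu$ is bi-Lipschitz if the interval is short enough. Use Lemma 4.4 in place of Lemma 4.3. □

## 5 The dimension of robust efficient fronts

**Theorem 5.1** *Let $m\ge2$ and $0\le\alpha\le1$. Assume that:*

*(i) $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph;*

*(ii) $K$ is spanning and of class $C^{m-2,\alpha}$.*

*Then $\dim\operatorname{Rob}(F,K)\le m-\alpha$.*

**Proof.** We may assume $\alpha>0$. Let $U$ be an open ball with rational center and radius. Take an $\alpha$-curve $\gamma$ in $K(U)$, by Lemma 2.5, and put
$$E_U:=F(U)\setminus\big(F(U)+\{s\gamma(\theta)\mid s>0,\ \theta\in[0,1]\}\big).$$
This is a difference of $\sigma$-compact sets, hence a Borel set. No two distinct points of $E_U$ differ by a multiple of some $\gamma(\theta)$, so $\dim E_U\le m-\alpha$ by Theorem 4.5(i). By Definition 2.1, the countably many sets $E_U$ cover $\operatorname{Rob}(F,K)$. □

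To show that the bound is attained, we combine the lattice examples of Kaufman and Mattila [14] with the avoidance method of Keleti [15] and Máthé [17].

**Lemma 5.2** *Let $m\ge3$ and $0\le\alpha<1$. There are a compact set $E\subset[0,1]^m$ with $\dim E\ge m-\alpha$ and rationals $\delta_l\downarrow0$ such that $q_l:=\lceil l\delta_l^{-\alpha}\rceil<1/\delta_l$ and, for distinct $y,y'\in E$:*

*(i) $\langle a,y-y'\rangle\ne0$ for every $a\in\mathbb Z^m$ with $a_m\ne0$;*

*(ii) if $\|y-y'\|_\infty>\delta_{l-1}$ and $|\theta-i/q_l|\le\delta_l$ for an integer $0\le i\le q_l$, then $y_2-y_2'\ne\theta(y_1-y_1')$.*

**Proof.** Start with $E_0=[0,1]^m$ and $\delta_0=1$. Suppose that $E_{l-1}$ is a union of disjoint closed cubes $D_1,\dots,D_M$ of side $\delta_{l-1}$. For a small rational $\delta=\delta_l$ put
$$q=q_l,\qquad\rho=20Ml^2\delta,\qquad v=10e_2+12l\,e_m,\qquad\Lambda=q\rho\,\mathbb Z\times(\rho\,\mathbb Z)^{m-1}.$$
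Inside $D_b$ keep the cubes $z+[0,\delta]^m\subset D_b$ with $z\in b\delta v+\Lambda$. Their union is $E_l$, and $E=\bigcap_lE_l$. Since $q\rho\to0$ as $\delta\to0$, we may assume that $q\rho<\delta_{l-1}$ and that each $D_b$ keeps at least $\delta_{l-1}^m/(2q\rho^m)$ cubes.

Let $y,y'\in E_l$ lie in $D_b$ and $D_{b'}$, with $b\ne b'$. Then
$$y-y'\in\Lambda+(b-b')\delta v+[-\delta,\delta]^m .$$
If $\|a\|_1\le l$ and $a_m\neq0$, then $2l\le|\langle a,v\rangle|\le12l^2$. So $\langle a,y-y'\rangle$ differs from an integer multiple of $\rho$ by a number whose modulus lies in $[l\delta,13Ml^2\delta]\subset(0,\rho)$. Taking $l$ large gives (i). Likewise, for $\theta$ as in (ii), the number $y_2-y_2'-\theta(y_1-y_1')$ lies in $\rho\mathbb Z+10(b-b')\delta+[-3\delta,3\delta]$, so it is not zero.

Define a probability measure on $E$ by dividing the mass of each cube equally among the cubes kept in it. The largest mass $\mu_l$ of a cube of $E_l$ satisfies
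$$\mu_l\le2\mu_{l-1}\,q\rho^m\delta_{l-1}^{-m}\le A_l\delta^{m-\alpha},$$
where $A_l$ does not depend on $\delta$. We choose $\delta$ so small that also $A_l\le(q\rho)^{-1/l}$. Fix $0<d<m-\alpha$. For large $l$ we have $A_ls^{m-\alpha}\le s^d$ whenever $s\le q\rho$, and in particular $\mu_l\le\delta_l^d$.

A ball of radius $s\in[\delta_l,\delta_{l-1}]$ meets $O(1)$ cubes $D_b$. If $s\ge q\rho$, it meets $O(s^m/(q\rho^m))$ cubes of $E_l$, so its mass is $O(\mu_{l-1}(s/\delta_{l-1})^m)=O(s^d)$. If $s<q\rho$, it meets $O((s/\delta)^{m-1})$ of them, so its mass is $O(A_ls^{m-1}\delta^{1-\alpha})=O(s^d)$. Hence $\dim E\ge d$. □

**Theorem 5.3** *Let $m\ge3$, $n\ge1$ and $0\le\alpha\le1$. There are a spanning map $K$ of class $C^{m-2,\alpha}$, whose values are half-lines, and a closed-graph map $F$ such that*
$$\dim\operatorname{Rob}(F,K)=m-\alpha .$$
*For $n=m$, one can take for $F$ the identity restricted to a compact set.*

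**Proof.** It suffices to find a nonvanishing $C^{m-2,\alpha}$ curve $\gamma$ with no subarc in a hyperplane, and a compact set $E$ with $\dim E\ge m-\alpha$ in which no two distinct points differ by a multiple of some $\gamma(\theta)$. Indeed, put
$$K(x)=\mathbb R_+\gamma\big(1/(1+e^{-x_1})\big),$$
and let $F\equiv E$, or let $F$ be the identity on $E$. Then $\operatorname{Rob}(F,K)=E$, and Theorem 5.1 gives the reverse inequality for the dimension.

For $\alpha=1$, take $\gamma(\theta)=(1,\theta,\dots,\theta^{m-1})$ and $E=\{0\}\times[0,1]^{m-1}$.

For $\alpha<1$, take $E$ from Lemma 5.2. Let $\mathcal H$ be the space of continuous nondecreasing functions $h$ on $[0,1]$ with $|h(s)-h(s')|\le|s-s'|^\alpha$ for $s\ne s'$. It is complete in the uniform metric. Let $g_h$ be the $(m-2)$-fold primitive of $h$ based at $0$, and put
$$\gamma_h(\theta)=(1,\theta,\dots,\theta^{m-2},g_h(\theta)).$$
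Let $\mathcal O_j$ be the set of $h$ for which the equation $y-y'=(y_1-y_1')\gamma_h(\theta)$ has no solution with $\theta\in[0,1]$, $y,y'\in E$ and $\|y-y'\|_\infty\ge1/j$. By compactness, $\mathcal O_j$ is open.

We show that $\mathcal O_j$ is dense. After mollifying and scaling, it suffices to approximate a Lipschitz function $h\in\mathcal H$ whose Hölder constant is less than $1$. Let $L=1+\operatorname{Lip}h$, $q=q_l$ and $\delta=\delta_l$. Let $\tilde h$ be the continuous function which equals $\lfloor qh(i/q)\rfloor/q$ on $[i/q,(i+1)/q-\delta]\cap[0,1]$ for $0\le i\le q$, and is affine on the remaining gaps. Then
$$\|\tilde h-h\|_\infty\le L/q\le L\delta^\alpha/l,\qquad\operatorname{Lip}\tilde h\le L\delta^{\alpha-1}/l .$$
Using the first bound for $|s-s'|\ge\delta$ and the second for $|s-s'|<\delta$, we get $\tilde h\in\mathcal H$ for large $l$.

On each interval where $\tilde h$ was prescribed to be constant, $g_{\tilde h}$ is a polynomial of degree at most $m-2$ with rational coefficients. There $\gamma_{\tilde h}$ is orthogonal to some $a\in\mathbb Z^m$ with $a_m\ne0$, and Lemma 5.2(i) excludes a solution. On the gaps, Lemma 5.2(ii) excludes a solution once $\delta_{l-1}<1/j$. So $\tilde h\in\mathcal O_j$.

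For rational $s<s'$, the set $\{h\mid h(s)<h(s')\}$ is also open and dense, as one sees by taking convex combinations with the identity. By Baire's theorem, some strictly increasing $h$ belongs to every $\mathcal O_j$. Then $g_h$ is not a polynomial of degree at most $m-2$ on any interval, so no subarc of $\gamma_h$ lies in a hyperplane. □

**Corollary 5.4** *Let $m\ge3$ and let $K$ be of class $C^{m-2,1}$.*

*(i) The bound $\dim\operatorname{Rob}(F,K)\le m-1$ holds for every closed-graph $F$ if and only if $K$ is spanning. Otherwise some such $F$ has $\dim\operatorname{Rob}(F,K)=m$.*

*(ii) If one cone $K(x_0)$ has empty interior, some closed-graph $F$ has $\dim\operatorname{Nd}(F,K)=m$, even when $K$ is spanning.*

**Proof.** Sufficiency in (i) is Theorem 5.1. For the rest, Lemma 5.2 with $\alpha=0$ gives a compact set $E$ of dimension $m$ on which $y\mapsto y_m$ is injective. After a rotation, $K(U)$ for some nonempty open $U$ in (i), or $K(x_0)$ in (ii), lies in $\{y_m=0\}$. Take $F\equiv E$ in the first case and $\operatorname{Gr}F=\{x_0\}\times E$ in the second. □

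In the smooth case, very few scenarios are needed.

**Corollary 5.5** *Let $\gamma$ be as in Theorem 4.5(ii), let $\Theta\subset[0,1]$ be uniformly perfect, and let $z_\theta\in X$ satisfy $\gamma(\theta)\in K(z_\theta)$ for $\theta\in\Theta$. For every $\sigma$-compact set $V\subset Y$, the points of $V$ which are efficient for all the cones $K(z_\theta)$ form a set of dimension at most $m-1$.*

**Proof.** These points belong to the Borel set $V\setminus(V+\{s\gamma(\theta)\mid s>0,\ \theta\in\Theta\})$, to which Theorem 4.5(ii) applies. □

**Remark 5.6** For $m\ge3$, "uniformly perfect" cannot be weakened to "perfect". Take $\gamma(\theta)=(1,\theta,\dots,\theta^{m-1})$ and the set $E$ of Lemma 5.2 with $\alpha=0$. The parameters with $d(\theta,q_l^{-1}\mathbb Z)<\delta_l$ for infinitely many $l$ form a dense $G_\delta$ subset of $[0,1]$, which contains a perfect set. By Lemma 5.2(ii), every point of the $m$-dimensional set $E$ is efficient for all the corresponding half-lines.

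## 6 Final comments

An example in [10] shows that a nondominated point need not be robust efficient. Corollary 5.4 measures the difference: for smooth spanning orderings with a cone of empty interior, the worst-case dimension drops from $m$ to at most $m-1$. Theorem 5.3 shows that this is an effect of smoothness, and not only of the variation of the cones. Its restriction $m\ge3$ is necessary, since in the plane a continuous half-line which turns sweeps out a sector.

The measures of Section 4 are adapted to the curve or to $\Theta$, so Theorem 4.5 complements the Lebesgue almost everywhere statements of [11, 12] and does not contain them. Our results concern dimension only. We have not decided whether the robust front in Theorem 5.1 must have $\sigma$-finite Hausdorff measure in the critical dimension $m-\alpha$, for $\alpha>0$.
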